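# A Short Proof of the Regret Bound for Switching Latent Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Switching Latent Bandit, a hidden Markov chain with an unknown transition matrix decides which of several known bandit instances is active. Russo, Metelli and Restelli (2024) bound the regret of their explore-then-commit algorithm, SL-EC, by an explicit multiple of $T^{2/3}$. We reprove this theorem with the same algorithm, assumptions and constants. The only outside result we use is the Azuma–Hoeffding inequality. The main simplification is that the belief error is controlled by checking, inductively, that one $S\times S$ matrix has nonnegative entries.

## 1 Introduction

An agent whose rewards depend on a hidden Markov chain can track that chain through a belief vector, provided it knows the transition matrix. SL-EC estimates this matrix during an initial phase and then acts greedily on the resulting beliefs.

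The analysis has two difficulties. The estimate comes from dependent samples, and its error enters every later belief update, where it might accumulate. The original proof (Russo et al., 2024, Theorem 6.1) handles the first through spectral concentration inequalities for Markov chains and the second through a perturbation theorem for hidden Markov filters.

**Contributions.** We replace both tools with direct arguments.

- If all transition probabilities are at least $\epsilon$, an entrywise error $\eta$ in the transition matrix moves the beliefs by at most $2\eta/\epsilon^2$ at all times (Proposition 6.2). The proof is a single induction.
- Since entrywise accuracy suffices, estimation reduces to scalar averages, which a martingale argument controls (Lemma 4.1).
- Together these give the regret bound with its stated constants, including the rounding of the exploration length (Theorem 4.1).

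Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 proves the theorem, Section 5 compares the proofs, and Section 6 contains the two auxiliary results.

## 2 Related Works

**Bandits with a hidden chain.** The model, the estimator, the algorithm and the division of the analysis into estimation error and belief error are those of Russo et al. (2024). Their belief bound comes from Zhou et al. (2021), who adapt De Castro et al. (2017). The recent analysis of Li and Stoltz (2026) also relies on the latter work. Russo et al. (2025) obtain $\widetilde{\mathcal O}(\sqrt T)$ regret in POMDPs, for a different algorithm and under a rank condition on each action separately.

**Robustness of filters.** Our invariant describes a ball in Hilbert's projective metric. Positive matrices contract this metric (Birkhoff, 1957), and Bayes' rule does not expand it. Atar and Zeitouni (1997) use these facts to prove filter stability, and Le Gland and Oudjane (2004) use them to handle model errors. The idea of comparing beliefs through ratios belongs to this literature. What we add is a bilinear form of the comparison whose invariance can be checked without a contraction theorem.

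**Concentration for Markov chains.** Combining a lower bound on transition probabilities with a martingale inequality is a standard method (Glynn and Ormoneit, 2002; see also Kontorovich and Weiss, 2014). We prove the case we need. The change of initial distribution is also standard and appears in Fan et al. (2021).

## 3 Problem Formulation

This section recalls the setting and the algorithm of Russo et al. (2024). Probability vectors are rows, and $\|\cdot\|_{\max}$ denotes the largest absolute entry.

There are $S$ hidden states, $I$ arms and $V$ possible rewards, all in $[0,1]$. We take $S\ge2$, since with one state all beliefs coincide and only exploration contributes to the regret. The states $s_1,s_2,\dots$ form a Markov chain, unaffected by the agent, with initial distribution $\nu$ and unknown transition matrix $P$. Arm $a$ in state $s$ yields reward $r$ with probability $O((a,r),s)$, independently of the past. The matrix $O\in\mathbb R^{IV\times S}$ is known. The vector $\mu(a)\in[0,1]^S$ lists the mean rewards of arm $a$.

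**Assumption 3.1 (Positive Transitions).** $\epsilon:=\min_{s,s'}P(s,s')>0$.

**Assumption 3.2 (Full Rank).** $O$ has full column rank, so $\sigma:=\sigma_{\min}(O)>0$.

Note that $\epsilon\le 1/S$. Let $\pi$ be the stationary distribution of $P$, let $\pi_{\min}$ be its smallest entry, and let $\lambda<1$ be the second largest eigenvalue modulus of $P$. As in the original statement, set
$$C=\max_s\frac{\nu(s)}{\pi(s)}\ge1,\qquad L=\frac{4S(1-\epsilon)^2}{\epsilon^3}+\sqrt S .$$

**Exploration.** SL-EC explores for $N$ rounds, which take $T_0=2I^2N$ steps. Each round goes through the $I^2$ ordered pairs of arms in a fixed order and pulls the two arms of each pair consecutively. Let $D_n\in\{0,1\}^{IV\times IV}$ have a one at position $((a,r),(a',r'))$ exactly when the pair $(a,a')$ returns $(r,r')$ in round $n$. The algorithm computes
$$\widehat W=\frac1N\sum_{n=1}^N O^\dagger D_n\,(O^\dagger)^\top . \tag{1}$$
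This is the original least-squares estimator in matrix form, because $(O\otimes O)^\dagger=O^\dagger\otimes O^\dagger$. The estimate $\widehat P$ is obtained by setting the negative entries of $\widehat W$ to zero and normalizing each row. A zero row may be replaced by any probability vector.

**Exploitation.** Along the observed history, the beliefs follow the recursion
$$b_{t+1}=q_tP,\qquad q_t(s)=\frac{b_t(s)\,o_t(s)}{\langle b_t,o_t\rangle},\qquad o_t(s)=O((a_t,r_t),s). \tag{2}$$
The estimated beliefs $\widehat b_t$ follow the same recursion with $\widehat P$ in place of $P$, with any convention if a denominator vanishes. Both sequences start from the uniform vector. Remark 6.1 covers the alternative $b_1=\nu$. For $t>T_0$, the algorithm plays $a_t\in\arg\max_a\langle\mu(a),\widehat b_t\rangle$.

**Learning Objective.** The regret bounded in the original proof is
$$\mathfrak R(T)=\sum_{t=1}^{T_0}\Big(\max_a\langle\mu(a),b_t\rangle-r_t\Big)+\sum_{t=T_0+1}^{T}\Big(\max_a\langle\mu(a),b_t\rangle-\max_a\langle\mu(a),\widehat b_t\rangle\Big). \tag{3}$$

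## 4 Theoretical Results

We first bound the estimation error (Section 4.1) and then the regret (Section 4.2). Section 4.3 gives a choice of $T_0$ that needs no information on the chain beyond $\epsilon$. Throughout, $\delta\in(0,1)$ and
$$\ell:=\log(2CS^2/\delta).$$

### 4.1 Proof of the Estimation Bound

**Lemma 4.1.** *Under Assumptions 3.1 and 3.2, for every $\nu$ and every $N\ge1$, with probability at least $1-\delta$,*
$$\|\widehat P-P\|_{\max}\le\frac{2(1-\epsilon)I^2}{\epsilon\,\sigma^2\pi_{\min}}\sqrt{\frac{\ell}{T_0}} .$$

*Proof.* Let $W(s,s')=\pi(s)P(s,s')$. We bound $\widehat W-W$ and then pass to $\widehat P-P$.

Suppose first that the chain starts from $\pi$. Fix $(s,s')$ and let $X_n$ be the $(s,s')$ entry of $O^\dagger D_n(O^\dagger)^\top$. By stationarity, $\mathbb E D_n=OWO^\top$. Also, $O^\dagger O$ is the identity and $D_n$ has exactly $I^2$ ones. Therefore
$$\mathbb EX_n=W(s,s'),\qquad |X_n|\le\|O^\dagger\|_2^2\,\|D_n\|_F=I/\sigma^2=:B .$$

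For any function $g$ on the states,
$$(Pg)(i)=\epsilon\sum_j g(j)+\sum_j\big(P(i,j)-\epsilon\big)g(j).$$
The first term does not depend on $i$. The weights in the second are nonnegative and sum to $1-S\epsilon$. So applying $P$ multiplies $\max g-\min g$ by at most $1-S\epsilon$.

Let $H_n$ consist of the states and rewards of the first $n$ rounds. The martingale $M_n=\mathbb E[X_1+\dots+X_N\mid H_n]$ runs from $M_0=NW(s,s')$ to $M_N=N\widehat W(s,s')$. For $n\ge 1$,
$$M_n=\sum_{m<n}X_m+\sum_{k=0}^{N-n}\mathbb E[X_{n+k}\mid H_n]. \tag{P.1}$$
The $k$-th term of the last sum lies in a deterministic interval of length $2B(1-S\epsilon)^k$. For $k=0$ this follows from $|X_n|\le B$. For $k\ge1$, the Markov property shows that the term equals $(P^{h}f)(s_{2I^2n})$, where $f(i)=\mathbb E[X_1\mid s_1=i]\in[-B,B]$ and $h=2I^2(k-1)+1\ge k$.

Summing these lengths, $M_n-M_{n-1}$ lies in an interval of length $c=2B/(S\epsilon)$ determined by $H_{n-1}$. Put
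$$\xi:=c\sqrt{\frac{\ell}{2N}}=\frac{2I^2}{S\epsilon\,\sigma^2}\sqrt{\frac{\ell}{T_0}} .$$
Azuma–Hoeffding (Proposition 6.1) and a union bound over the entries give
$$\Pr\nolimits_\pi\big(\|\widehat W-W\|_{\max}>\xi\big)\le2S^2e^{-\ell}=\delta/C. \tag{P.2}$$
Conditioning on $s_1$ shows that $\Pr_\nu(E)\le C\Pr_\pi(E)$ for every event $E$. Hence, starting from $\nu$, we have $\|\widehat W-W\|_{\max}\le\xi$ with probability at least $1-\delta$.

On this event, write row $s$ of $\widehat W$, after its negative entries are set to zero, as $W(s,\cdot)+e$. Since $W\ge0$, we still have $\|e\|_{\max}\le\xi$. With $p=\widehat P(s,\cdot)$, this row equals $\big(\pi(s)+\sum_ke(k)\big)\,p$, even if it is zero. Comparing the two expressions gives
$$\pi(s)\,|p(j)-P(s,j)|=\Big|(1-p(j))\,e(j)-p(j)\sum_{k\ne j}e(k)\Big|\le(S-1)\,\xi. \tag{P.3}$$
The lemma follows because $(S-1)/S\le1-\epsilon$. ∎

### 4.2 Proof of the Regret Bound

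The following is Theorem 6.1 of Russo et al. (2024).

**Theorem 4.1.** *Let Assumptions 3.1 and 3.2 hold, let $\nu$ be arbitrary, and define*
$$K=\frac{2LI^2}{\sigma^2\pi_{\min}}\sqrt{\frac{S\big(C+\log(CI^2/\delta)\big)}{1-\lambda^{2I^2}}} .$$
*For every horizon $T$ there is an exploration length $T_0<T$ such that, with probability at least $1-\delta$, SL-EC satisfies*
$$\mathfrak R(T)\le2\,(KT)^{2/3}.$$
*If $(KT)^{2/3}<T$, one can take the original choice $T_0=(KT)^{2/3}$, rounded down to a whole number of rounds. Otherwise any choice works.*

*Proof.* Let $\tau=(KT)^{2/3}$. Every summand in (3) is at most $1$, which settles the case $\tau\ge T$.

Assume $\tau<T$. Then $\tau^3=K^2T^2>K^2\tau^2$. Each column of $O$ has squared norm at most $I$, so $\sigma^2\le I$. Hence
$$\tau>K^2\ge4L^2I^2\ge4I^2. \tag{P.4}$$
The choice $N=\lfloor\tau/(2I^2)\rfloor$ therefore gives $\tau/2\le T_0\le\tau$.

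Since $\mu(a)\in[0,1]^S$, each exploitation summand in (3) is at most $\|b_t-\widehat b_t\|_1$. On the event of Lemma 4.1, Proposition 6.2 gives, for all $t$,
$$\|b_t-\widehat b_t\|_1\le\frac{K_0}{\sqrt{T_0}},\qquad K_0:=\frac{4(1-\epsilon)}{\epsilon^3}\cdot\frac{I^2\sqrt\ell}{\sigma^2\pi_{\min}} . \tag{P.5}$$

We now compare $K_0$ with $K$. From $S(1-\epsilon)\ge1$ we get $4(1-\epsilon)/\epsilon^3\le L$. From $2S^2\le e^{2S}$ and $C\ge1$ we get $\ell\le2S\big(C+\log(CI^2/\delta)\big)$. Thus $K_0\le K/\sqrt2$, and so $K_0/\sqrt{T_0}\le K/\sqrt\tau$. We conclude that
$$\mathfrak R(T)\le T_0+(T-T_0)\frac{K}{\sqrt\tau}\le\tau+\frac{KT}{\sqrt\tau}=2\tau. \tag{P.6}$$
∎

**Remark 4.1.** The theorem also holds if step $t$ is charged the gap $\langle\mu(a_t^*)-\mu(a_t),b_t\rangle$, where $a_t^*$ is greedy for $b_t$. This gap is at most $1$. During exploitation $a_t$ is greedy for $\widehat b_t$, so the gap is at most $\langle\mu(a_t^*)-\mu(a_t),\,b_t-\widehat b_t\rangle\le\|b_t-\widehat b_t\|_1$.

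### 4.3 Optimization of $T_0$

The proof above works with any number $K'\ge\max\{\sqrt2K_0,\,2I\}$ in place of $K$. Since $\pi_{\min}\ge\epsilon$ and $C\le1/\epsilon$, we may take
$$K'=\frac{4I^2}{\sigma^2\epsilon^4}\sqrt{2\log\frac{2S^2}{\epsilon\delta}} .$$
Exploring for $(K'T)^{2/3}$ steps, rounded as before, gives $\mathfrak R(T)\le2(K'T)^{2/3}$ with probability at least $1-\delta$. This choice requires no knowledge of $\pi$, $\nu$ or $\lambda$.

## 5 Comparison with Related Works

The table lists what each proof uses at each stage.

| Stage | Russo et al. (2024) | This proof |
|---|---|---|
| Quantities concentrated | Frequency vectors, in Euclidean norm | Scalar averages |
| Concentration tool | Spectral bounds (Fan et al., 2021), a McDiarmid-type inequality (Hsu et al., 2012) and a variance computation | Azuma–Hoeffding |
| Row normalization | A lemma on normalized vectors and norm conversions | The identity in (P.3) |
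| Belief error | Imported filter perturbation theorem | One induction, given in full |
| Belief bound | $L\,\lVert\widehat P-P\rVert_F$ | $2\epsilon^{-2}\lVert\widehat P-P\rVert_{\max}$ |

Three differences deserve comment.

1. **No spectral information is needed.** The constant $L$ has order $S/\epsilon^3$, while our belief bound costs only $2/\epsilon^2$. The saving pays for the elementary mixing estimate in Lemma 4.1.
2. **The leading factor is the stated one.** Equation (P.16) of the original proof reads $\mathfrak R(T)\le T_0+2KT/\sqrt{T_0}$, whose minimum is $3(KT)^{2/3}$. Equation (P.6) above yields the factor $2$ announced in the theorem.
3. **The estimation lemmas have different scopes.** The original one is stated for all ergodic chains. Ours uses Assumption 3.1, which the regret theorem already requires.

## 6 Useful Lemmas and Deviation Inequalities

This section states the one result we quote and proves the belief bound.

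### 6.1 Concentration for Martingales

**Proposition 6.1** *(Azuma–Hoeffding; see Cesa-Bianchi and Lugosi, 2006, Lemma A.7).* *Let $(M_n)_{n=0}^N$ be a martingale for a filtration $(\mathcal F_n)$, and let $c>0$. Suppose that $M_n-M_{n-1}\in[A_n,A_n+c]$, where each $A_n$ is $\mathcal F_{n-1}$-measurable. Then, for every $\xi>0$,*
$$\Pr\big(|M_N-M_0|>N\xi\big)\le2\exp(-2N\xi^2/c^2).$$

### 6.2 Bound on the Belief Error

The next result is deterministic. It therefore applies even though $\widehat P$ and the chosen arms depend on the observed rewards.

**Proposition 6.2** *(Uniform Belief Error).* *Let $P$ satisfy Assumption 3.1, let $\widehat P$ be any stochastic matrix, and put $\eta=\|\widehat P-P\|_{\max}$. Along every possible history and for every $t$,*
$$\|b_t-\widehat b_t\|_1\le2\eta/\epsilon^2 .$$

*Proof.* Let $\gamma=\eta/\epsilon^2$. The claim is trivial if $\gamma\ge1$, so assume $\gamma<1$. Then $\widehat P$ has positive entries. Both beliefs are thus always positive, and no denominator in (2) vanishes.

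For probability vectors $x,y$, define the matrix $G_\gamma(x,y)$ by
$$G_\gamma(x,y)_{ij}=y(i)\,x(j)-(1-\gamma)\,x(i)\,y(j).$$
Its $i$-th row sums to $y(i)-(1-\gamma)x(i)$, and its entries sum to $\gamma$. If $G_\gamma(x,y)\ge0$ entrywise, the row sums give $x-y\le\gamma x$, and so
$$\|x-y\|_1=2\sum_i\big(x(i)-y(i)\big)_+\le2\gamma .$$
It therefore suffices to show that $G_\gamma(b_t,\widehat b_t)\ge0$ for all $t$. This holds at $t=1$ because $b_1=\widehat b_1$. We check that both halves of the update (2) preserve it.

*Bayes step.* Entry $(i,j)$ is multiplied by $o_t(i)\,o_t(j)\big/\big(\langle b_t,o_t\rangle\langle\widehat b_t,o_t\rangle\big)$, which is nonnegative.

*Transition step.* Suppose $G_\gamma(x,y)\ge0$. By bilinearity,
$$G_\gamma(xP,yP)_{ij}=\sum_{k,l}P(k,i)\,P(l,j)\,G_\gamma(x,y)_{kl}\ \ge\ \epsilon^2\gamma .$$
Let $z=xP$ and $d=y(\widehat P-P)$, so that $\|d\|_{\max}\le\eta$. Replacing $yP$ by $y\widehat P$ adds $d(i)z(j)-(1-\gamma)z(i)d(j)$ to entry $(i,j)$. In absolute value, this is at most $\eta\,(z(i)+z(j))\le\eta$ if $i\ne j$, and at most $\gamma\eta\le\eta$ if $i=j$. Hence
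$$G_\gamma(xP,y\widehat P)_{ij}\ \ge\ \epsilon^2\gamma-\eta, \tag{P.7}$$
and the right-hand side is zero by the choice of $\gamma$. ∎

**Remark 6.1 (Different Initial Beliefs).** Theorem 4.1 remains true if $b_1=\nu$ while $\widehat b_1$ is uniform. As above, we may assume $\eta<\epsilon^2$. Define
$$\gamma_1=1,\qquad\gamma_{t+1}=\gamma_t-(\epsilon^2\gamma_t-\eta).$$
This sequence decreases to $\eta/\epsilon^2$, and $G_1(b_1,\widehat b_1)\ge0$ holds automatically. The derivation of (P.7) is valid for every $\gamma\in[0,1]$, and lowering $\gamma$ by $u\ge0$ lowers each entry of $G_\gamma$ by at most $u$. The same induction thus gives $G_{\gamma_t}(b_t,\widehat b_t)\ge0$, whence
$$\|b_t-\widehat b_t\|_1\le2\gamma_t\le2\eta/\epsilon^2+2(1-\epsilon^2)^{t-1}.$$
In the nontrivial case $\tau<T$, (P.4) gives $T_0\ge2L^2\ge2\epsilon^{-4}$. The additional regret is then at most $2\epsilon^{-2}e^{-\epsilon^2T_0}\le2/(\epsilon^4T_0)\le1$. It is absorbed by the term $T_0K/\sqrt\tau\ge K^2/2\ge 1$ that was discarded in (P.6).
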